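# ROBUST RARE-EVENT ANALYSIS WITH I.I.D. CONSTRAINTS IS NP-HARD FROM THREE STEPS ON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the largest probability that a sum of $n$ i.i.d. variables reaches a threshold when their common law ranges over a Kullback-Leibler ball around a finitely supported baseline. Blanchet, Dolan, and Lam (2014) obtained its exponential decay rate by convex programming. We prove a limit on any refinement of their result: for every $n\ge3$ and every fixed radius, computing this probability to inverse-polynomial relative error is NP-hard. For $n=3$ and an inverse-polynomial radius, the same holds even for log-concave baselines on consecutive integers. In contrast, for a fixed radius there is a fully polynomial approximation scheme when $n=2$, and a quasi-polynomial scheme for each fixed $n$. We also determine the worst-case ratio between the large deviations bound and the true optimum, including its leading constant for large $n$.

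## 1 INTRODUCTION

A standard way to guard against model error is to report the worst value of a performance measure over a Kullback-Leibler ball around a baseline (Ben-Tal et al. 2013; Glasserman and Xu 2014). If the ball consists of joint laws, this is a convex problem. If the inputs must also be i.i.d., the objective becomes a polynomial in their common law and convexity is lost.

Existing methods work around this difficulty. For random walk tail probabilities, Blanchet, Dolan, and Lam (2014) pass to the large deviations limit, where convexity returns (see Pandit and Meyn 2006 for moment classes). Other approaches use small-radius expansions (Lam 2016), local optimization (Ghosh and Lam 2019) or, for Wasserstein balls, convex relaxations (Kharitenko et al. 2025). We know of no earlier proof that the random walk problem is hard.

There are reasons to suspect that it is easy. The event is a single threshold for a one-dimensional sum, so the objective has no free coefficients in which to encode a hard instance. For independent nonnegative summands with given means, the worst case is explicit (Ling 2026). For i.i.d. summands on $[0,1]$ with a given mean, three support points are conjectured to suffice (Meester 2008). The nearest hardness results rely on multivariate moment constraints (Bertsimas and Popescu 2005) or on exponentially large summands (Kleinberg, Rabani, and Tardos 2000), and our setting has neither.

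Our main contribution is to show that the problem is nevertheless NP-hard, already for three steps and a log-concave baseline. The idea is to encode a graph in the weights of the baseline, so that the worst-case law must find a maximum clique. The hardness persists for long walks with exponentially small worst-case probabilities.

We proceed as follows. Section 2 formulates the problem and measures the accuracy of the large deviations solution for finite $n$. Section 3 proves the hardness results. Section 4 gives two procedures which show that neither the number of steps nor the accuracy in our result for Kullback-Leibler balls can be substantially relaxed.

## 2 PROBLEM FORMULATION

Let $G$ be a baseline law on $\{0,1,\dots,m\}$, possibly with some zero weights. Under $P_H$, let $X_1,X_2,\dots$ be i.i.d. with law $H$, and put $S_n=X_1+\cdots+X_n$. Write $R(H\|G)=\sum_xH(x)\log(H(x)/G(x))$. Given a radius $\eta>0$ and an integer threshold $t$, the problem is to compute

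$$V=\max_{H\in\mathscr P}f(H),\qquad f(H)=P_H(S_n\ge t),\qquad \mathscr P=\{H:R(H\|G)\le\eta\}.\tag{1}$$

This is problem (2) of Blanchet, Dolan, and Lam (2014), with $A=[t/n,\infty)$ and $\eta_n=n\eta$. Their convex program minimizes the large deviations rate over $\mathscr P$, and so replaces $V$ by

$$U=\sup_{H\in\mathscr P}\ \inf_{\theta\ge0}\ e^{-\theta t}\left(E_He^{\theta X_1}\right)^n.$$

For fixed $G$, $\eta$ and $t/n$, and under a regularity condition, they prove that $\log V=\log U+o(n)$.

Our first result bounds this error uniformly over all instances. Let $b$ be the largest support point of $G$, and put $\ell=-\log G(b)$. If $t>nb$ then $V=0$, and if $t\le nb$ and $\eta\ge\ell$ then $V=1$.

**Theorem 1** If $t\le nb$ and $\eta\le\ell$, then
$$V\le U\le e(n+1)\,\frac{\ell}{\eta}\,V.$$
For every $n\ge2$ and $\eta>0$, the last inequality fails for some two-point baseline and some threshold if $e(n+1)$ is replaced by $e(n-1)$.

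For a single law, Bahadur and Ranga Rao (1960) give the asymptotic precision of the exponential bound, and Hahn and Klass (1997) give its distribution-free precision, after truncation, up to squaring. In Theorem 1 the loss is linear in $n$ and only logarithmic in $1/G(b)$. The second assertion limits this particular approximation. Section 3 limits all polynomial-time ones.

### 2.1 Proof of Theorem 1

Chernoff's inequality gives $V\le U\le1$. Translate the support so that $b=0$. Then all steps are nonpositive and $t\le0$. Put $\tau=\eta/\ell$. By convexity $(1-\tau)G+\tau\delta_0\in\mathscr P$, so
$$\mu(\theta):=\max_{H\in\mathscr P}E_He^{\theta X_1}\ge\tau\qquad(\theta\ge0).$$
Let $\mathscr P_\theta$ be the convex set of maximizers, and for $H\in\mathscr P_\theta$ let $H_\theta(x)=e^{\theta x}H(x)/\mu(\theta)$. Put $u=(n/(n+1))^n\ge1/e$. We may assume $V<u$, since otherwise the bound is immediate.

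We first find $\theta\ge0$ and $H\in\mathscr P_\theta$ with $f(H_\theta)=u$. Consider the set of $\theta$ for which some $H\in\mathscr P_\theta$ has $f(H_\theta)\le u$, and the corresponding set for $f(H_\theta)\ge u$. Both are closed by compactness of $\mathscr P$, and they cover $[0,\infty)$. The first contains $0$. The second contains all large $\theta$, because $H_\theta(x)\le e^{\theta x}/\tau\to0$ for $x<0$. Hence they share a point $\theta$, and the intermediate value theorem on $\mathscr P_\theta$ gives $H$.

Next we use the inequality of Loomis and Whitney (1949), in the form for product measures (Finner 1992). It states that an event $B$ in a product of $n+1$ probability spaces satisfies $P(B)^n\le\prod_iP(B_i)$, where $B_i$ is the projection omitting coordinate $i$. On $\{S_{n+1}\ge t\}$, any $n$ of the steps sum to at least $t$. Thus $P_{H_\theta}(S_{n+1}\ge t)\le u^{(n+1)/n}$, and the event $F=\{S_n\ge t>S_{n+1}\}$ satisfies
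$$P_{H_\theta}(F)\ge u-u^{(n+1)/n}=\frac u{n+1}.$$
Changing measure, we obtain
$$V\ge P_H(F)=\mu(\theta)^{n+1}E_{H_\theta}[e^{-\theta S_{n+1}};F]\ge\tau\,e^{-\theta t}\mu(\theta)^n\frac u{n+1}\ge\frac{\tau U}{e(n+1)}.$$

For the second assertion, let $G$ have support $\{0,b\}$, let $t=(n-1)b+1$, and put $p=\max_{H\in\mathscr P}H(b)$. Then $V=p^n$. As $\ell\to\infty$, the equation $R(H\|G)=\eta$ gives $p\to0$ and $p\ell\to\eta$. For large fixed $\ell$, the Bernoulli rate function gives
$$\lim_{b\to\infty}U=n(1-p)\left(\frac{np}{n-1}\right)^{n-1}.$$
Letting $b\to\infty$ and then $\ell\to\infty$, the ratio $\eta U/(\ell V)$ tends to $(n-1)(n/(n-1))^n$, which exceeds $e(n-1)$. □

## 3 OUR MAIN RESULT

### 3.1 A Computational Lower Bound

The input lists the $m+1$ rational weights of $G$, together with $t$, a rational $\eta$, and $n$ in unary. An algorithm has *error* $\varepsilon$ if it returns a number in $[e^{-\varepsilon}V,e^{\varepsilon}V]$. For any given rational $H$, convolution computes $f(H)$ exactly in polynomial time. The difficulty below therefore lies entirely in the optimization, and it applies equally to finding a nearly optimal $H$.

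**Theorem 2** Each of the following tasks is NP-hard.

(a) Computing $V$ with error $m^{-6}$, for any fixed rational $\eta>0$ and any fixed $n\ge3$. More generally, $n\ge3$ may be any polynomially bounded, polynomial-time computable function of $m$. The instances can be required to satisfy $U\le e^{-n}$.

(b) Computing $V$ with error $m^{-6}$ when $n=3$, $\eta=m^{-12}$, and $G$ is positive and log-concave on $\{0,\dots,m\}$, that is, $G(x)^2\ge G(x-1)G(x+1)$ for $0<x<m$.

(c) Computing $V$ within any constant factor, for $n=3$ and any fixed rational $\eta>0$, when $\mathscr P$ is further restricted by linear equations that are given in the input and satisfied by $G$.

Taking $n=m^j$ in (a), with $j\gamma>p+6$, gives the following limit on refinements of the large deviations solution.

**Corollary 1** Fix a rational $\eta>0$ and constants $p,\gamma>0$. Unless P $=$ NP, no polynomial-time algorithm has error $O(m^pn^{-\gamma})$ uniformly over the instances with $U\le e^{-n}$.

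The corollary concerns uniform guarantees and does not preclude expansions for a fixed $G$. Our baselines depend on $n$ and, like binomial laws, have exponentially small weights of polynomial bit length.

For (a) and (b) we reduce from computing the clique number $\omega$ of a graph on $\{1,\dots,k\}$, which is NP-hard (Karp 1972). We may assume that $k$ is large. Let $\Gamma$ be the adjacency matrix. As is customary for hardness on the simplex, we use the theorem of Motzkin and Straus (1965):

$$z^\top\Gamma z\le\left(1-\frac1\omega\right)\Big(\sum_iz_i\Big)^2\qquad\text{for all }z\ge0,\tag{2}$$

with equality when $z$ is uniform on a maximum clique.

We place the graph on the line with a Sidon set, following Erdős and Turán (1941). Let $M=3k^3$ and give vertex $i$ the *label* $s_i=i+2ki^2\in[1,M]$. The sum $s_i+s_j$ determines $i+j$ by reduction modulo $2k$. It then determines $i^2+j^2$, and hence $\{i,j\}$. So if $\chi$ is the indicator of $\{s_i+s_j:\Gamma_{ij}=1\}$, then

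$$\chi(s_i+s_j)=\Gamma_{ij}\qquad\text{for all }i,j.\tag{3}$$

### 3.2 Baselines with Rare Jumps

Moving mass to a very unlikely point has a nearly linear Kullback-Leibler cost. This is the mechanism behind Theorem 1 of Blanchet, Dolan, and Lam (2014), and we apply it to a single step.

Put $r=n-1$. Choose disjoint subsets $\mathcal B$ (the bulk) and $\mathcal J$ (the jumps) of $\{0,\dots,m\}$. Choose also a law $G_0$ with support $\mathcal B$, costs $c:\mathcal J\to[c_0,2]$ with $c_0>0$, and an integer $C$. Let $G$ be the normalization of the weights
$$G_0(x)\quad(x\in\mathcal B),\qquad 2^{-\lceil Cc(x)\rceil}\quad(x\in\mathcal J).$$
For laws $H_0$ on $\mathcal B$ and $\pi$ on $\mathcal J$, let $W\sim H_0$ and let $Y$ be the sum of $r$ draws from $\pi$, all independent. Write $R_0=R(H_0\|G_0)$, and define

$$\Psi=\frac{P(W+Y\ge t)}{(E_\pi c)^r},\qquad\Lambda=\max_{H_0,\pi:\,R_0\le\eta}\left(1-\frac{R_0}\eta\right)^r\Psi.\tag{4}$$

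**Lemma 1** Suppose that $2\max\mathcal B+(r-1)m<t$, and that for some $K\ge1$ we have $P(Y\ge t-m)\le K(E_\pi c)^r$ for all $\pi$. Let $0<\varepsilon<1$. If $C$ exceeds a fixed polynomial in $m,n,K,1/c_0,\eta,1/\eta$ and $1/\varepsilon$, then
$$\left|\frac1n\left(\frac{C\log2}\eta\right)^rV-\Lambda\right|\le\varepsilon,$$
and $H(\mathcal J)\le\varepsilon$ for all $H\in\mathscr P$.

*Proof.* Write $H=(1-\rho)H_0+\rho\pi$. Let $h$ denote entropy, and let $\zeta\le(m+1)2^{-Cc_0}$ be the total unnormalized weight of $\mathcal J$. Then
$$R(H\|G)=\log(1+\zeta)-h(\rho,1-\rho)-\rho h(\pi)+(1-\rho)R_0+\rho\,E_\pi\lceil Cc\rceil\log2.$$
Put $u=\rho\,(C\log2)(E_\pi c)/\eta$ and $\eta'=\eta+\log(2m+2)$.

Suppose that either $R(H\|G)\le\eta$ or $R_0+\eta u\le\eta$. Then $(1-\rho)R_0\le\eta'$ and $\rho\le\bar\rho:=\eta'/(Cc_0\log2)$. For $\bar\rho\le1/2$ it follows that
$$|R(H\|G)-R_0-\eta u|\le\zeta+2\sqrt{\bar\rho}+3\bar\rho\eta'=:\eta\xi.$$
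Thus $u\le1-R_0/\eta+\xi$ is necessary for $H\in\mathscr P$, and $u\le1-R_0/\eta-\xi$ is sufficient.

By the first hypothesis, a path with two bulk steps cannot reach $t$. Paths with exactly one bulk step contribute $n(1-\rho)\rho^rP(W+Y\ge t)$ to $f(H)$. Paths with none contribute at most $\rho^nP(Y\ge t-m)$. By the second hypothesis, $\Psi\le K$ and
$$\left|\frac1n\left(\frac{C\log2}\eta\right)^rf(H)-u^r\Psi\right|\le\rho Ku^r.$$
The function $u^r$ is at most $3$ and is $3r$-Lipschitz on $[0,1+1/r]$. When $\xi\le1/r$, maximizing over $u$, $H_0$ and $\pi$ therefore bounds the error in the lemma by $3K(r\xi+\bar\rho)$. Here, if the maximizer of (4) has $1-R_0/\eta\le\xi$, the lower bound is trivial because $\Lambda\le K\xi$. A polynomially large $C$ makes this error at most $\varepsilon$. □

### 3.3 Proof of Theorem 2(a)

We encode the graph in $G_0$. The obstacle is that a fixed radius lets the optimizer change $G_0$ substantially. We arrange for the bulk step to matter so seldom that such changes are not worth their cost.

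**Construction.** Put $\delta=1/(8M)$, $\lambda=1+2\delta$, $\sigma=k^{-6}$, $m=7M$ and $t=7Mr-2M$. On $\mathcal B=\{0,\dots,2M\}$ define $G_0$ by

$$P_{G_0}(W<s)=\tfrac14\lambda^s(1-\delta\chi(s)),\qquad1\le s\le2M.\tag{5}$$

The right side is strictly increasing and lies in $(1/4,1/2)$, because $\lambda(1-\delta)>1$ and $\lambda^{2M}<2$. There is one *full* jump, $7M$, of cost $1$. For each vertex $i$ there is a *short* jump, $6M-s_i$, of cost $1-\sigma\lambda^{s_i}$. We may take $c_0=1/2$.

Given $\pi$, put $z_i=r\lambda^{s_i}\pi(6M-s_i)$ and $Z=\sum_iz_i\le2r$. In this subsection, implied constants depend only on $\eta$. Since $E_\pi c=1-\sigma Z/r$, we have

$$-r\log E_\pi c=\sigma Z(1+O(\sigma)).\tag{6}$$

The number $N$ of short jumps in $Y$ is binomial, with mean in $[Z/2,Z]$. Each short jump falls below a full one by an amount in $(M,2M]$. Hence $Y\ge t-m$ forces $N\le8$. Also $P(N\le8)\le2^8E2^{-N}\le256e^{-Z/4}$. With (6), this gives

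$$\Psi\le\frac{P(Y\ge t-m)}{(E_\pi c)^r}\le256e^{-Z/8}.\tag{7}$$

Since $4M+7M(r-1)<t$, Lemma 1 applies with $K=256$.

**Localizing the maximizer.** Taking $H_0=G_0$ and $Z=0$ shows that $\Lambda\ge1$. By (7), a maximizer of (4) therefore has $Z\le48$. Fix one, and let $q(w)=P(w+Y<t)$. For $w\in\mathcal B$,
$$0\le q(w)\le q(0)=P(N\ge2)\le Z^2.$$
Jensen's inequality, followed by $-\log x\ge1-x$ and $1-e^{-x}\ge x/(1+x)$, gives
$$R_0+\eta E_{H_0}q\ge-\log E_{G_0}e^{-\eta q}\ge\frac{\eta E_{G_0}q}{1+\eta Z^2}.$$
Taking logarithms in (4), we get

$$0\le\log\Lambda\le-\frac{R_0}\eta-E_{H_0}q-r\log E_\pi c\le\sigma Z(1+O(\sigma))-\frac{E_{G_0}q}{1+\eta Z^2}.\tag{8}$$

Split the $r$ jumps into two groups of size at least $r/3$. Requiring a short jump in each group shows that $q(0)\ge(1-e^{-Z/6})^2$. As $G_0(0)>1/4$ and $Z\le48$, it follows that $E_{G_0}q$ is at least a positive constant times $Z^2$. So (8) forces $Z=O(\sigma)$.

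**Recovering the clique number.** If $N\le1$, the threshold is always reached. If $N=2$ and the short jumps belong to vertices $i,j$, it is missed exactly when $W<s_i+s_j$. Moreover, $P(N\ge3)=O(Z^3)$, and any $r-2$ specified jumps are all full with probability $1-O(Z)$. By (3) and (5), for every $\pi$,

$$E_{G_0}q=\beta\left(Z^2-\delta z^\top\Gamma z\right)+O(Z^3),\qquad\beta=\frac{r-1}{8r}\in\left[\frac1{16},\frac18\right].\tag{9}$$

We claim that

$$\log\Lambda=\frac{\sigma^2}{4\beta(1-\delta+\delta/\omega)}+O(\sigma^3).\tag{10}$$

Indeed, (2), (8) and (9) bound $\log\Lambda$ above by $\sigma Z-\beta(1-\delta+\delta/\omega)Z^2+O(\sigma^3)$, and the main term of (10) is the maximum of this quadratic. For the lower bound, take $H_0=G_0$ and take $z$ uniform on a maximum clique, with $Z=\sigma/(2\beta(1-\delta+\delta/\omega))$. Then use (6) and (9).

For distinct values of $\omega$, the main terms of (10) differ by at least $2\sigma^2\delta/k^2=k^{-17}/12$. Apply Lemma 1 with $\varepsilon=k^{-18}$. The resulting instance can be constructed in polynomial time. Computing $V$ with error $m^{-6}$ determines the main term of (10) within $O(k^{-18})$, and so determines $\omega$.

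Finally, $t/n\ge4M$. With $\theta=1/M$, every $H\in\mathscr P$ satisfies $e^{-\theta t/n}E_He^{\theta X_1}\le e^{-2}+\varepsilon e^3\le e^{-1}$. Hence $U\le e^{-n}$. □

### 3.4 Proof of Theorem 2(b)

We now hide the graph in a small perturbation of a log-concave law. The curvature needed to absorb the perturbation adds a much larger term to the objective. We choose the law so that this term has rank one, and then cancel it with an extra vertex.

By adding a vertex if necessary, assume that vertex $1$ is adjacent to all others. Then add a vertex $0$ with the same neighbors as vertex $1$, so that $0$ and $1$ are not adjacent. This second addition does not change $\omega$. Put $T=kM$ and $s_0=-T$. Pairwise sums of labels remain distinct, so (3) holds with $\Gamma$ and $\chi$ defined for the enlarged graph.

**Construction.** Put
$$L=k^{19},\qquad\kappa=\frac1{8L^3},\qquad m=3L-1,\qquad t=2m,$$
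$$g(x)=\left(1+\frac xL\right)_+^2,\qquad\phi(s)=g(s)(1+\kappa\chi(s)).$$
On $\mathcal B=\{0,\dots,L+2T-1\}$ define $G_0$ by
$$P_{G_0}(W\ge2T-s)=\frac{\phi(s)}{\phi(2T)},\qquad s\le2T.$$
All other points of $\{0,\dots,m\}$ are jumps. We index the jump $m-T+x$ by $x$, so that $3T-2L<x\le T$. Let $\iota(x)$ be $0$ if $x$ is a label and $1$ otherwise, and set
$$c(x)=\max\left\{g(x)(1+\kappa\iota(x)),\ 1+\frac{x-3T}{2L}\right\}.$$
For $x\ge-T$ the first entry is the maximum, since $g(x)\ge1+2x/L$. In particular, $c=g$ on labels. We have $2\max\mathcal B+m<t$, so Lemma 1 applies with $r=2$, $c_0=1/(2L)$ and $K=4L^2$. Take $\varepsilon=L^{-4}$, and choose $C$ divisible by $8L^5$, so that every $Cc(x)$ is an integer.

**Log-concavity.** The bulk weight at $2T-s$ is proportional to $L^2(\phi(s)-\phi(s-1))$. This differs from $j=2(L+s)-1\in[1,4L]$ by at most $\Delta=2\kappa L^2=1/(4L)$. Thus the bulk weights are positive. They are log-concave because
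$$(j-\Delta)^2-(j+2+\Delta)(j-2+\Delta)=4-4j\Delta\ge0.$$

On the jumps we need $c$ to be convex. The function $(1+\kappa)g$ is convex, with second differences at least $2/L^2$ for $x>-L$. Subtracting $\kappa g$ at the labels affects second differences only for $x\ge-T-1$, and lowers them by at most $4\kappa<2/L^2$. So $c$ is a maximum of two convex functions.

It remains to check the junction. Before normalization, the last bulk weight lies in $[1/(3L^2),1]$, and the first two jumps have weights $a=2^{-C/(2L)}$ and $a^2$. Since $a\le1/(9L^4)$, both inequalities at the junction hold.

**Recovering the clique number.** By Pinsker's inequality, any $H_0$ with $R_0\le\eta$ is within $m^{-6}$ of $G_0$ in total variation. Fixing $H_0=G_0$ in (4) therefore changes $\Lambda$ by at most $4L^2m^{-6}$. Substituting $z_x=\pi(x)c(x)/E_\pi c$, we obtain

$$\phi(2T)\Lambda=\max_z\sum_{x,y}z_xz_y\Phi(x,y)+O(L^{-4}),\qquad\Phi(x,y)=\frac{\phi(x+y)}{c(x)c(y)},\tag{11}$$

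where $z$ ranges over all probability vectors.

Put $v_x=x/(L+x)$ for $x>-7T$, and $v_x=0$ otherwise. Let $\widetilde\Gamma(s_i,s_j)=\Gamma_{ij}$, and let $\widetilde\Gamma$ vanish at all other pairs. We claim that

$$\Phi(x,y)\le(1-v_xv_y)^2\big(1+\kappa\widetilde\Gamma(x,y)\big),\tag{12}$$

with equality when $x$ and $y$ are labels. For $x,y>-7T$, this follows from (3), the definition of $c$, and the identity
$$\frac{g(x+y)}{g(x)g(y)}=(1-v_xv_y)^2.$$
Otherwise $s=x+y\le-6T$, and the right side of (12) equals $1$. In that case $\phi(s)\le(1+s/L)_+$, while the second entry in the definition of $c$ gives
$$c(x)c(y)\ge1+\frac{s-6T}{2L}\ge1+\frac sL.$$
This proves the claim.

Since $|v_x|=O(T/L)$, (12) yields
$$\sum_{x,y}z_xz_y\Phi(x,y)\le1-2\Big(\sum_xz_xv_x\Big)^2+\kappa z^\top\widetilde\Gamma z+O(T^4/L^4),$$
with equality when $z$ is supported on labels. By (2), $z^\top\widetilde\Gamma z\le1-1/\omega$.

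To attain this value while cancelling the square, start with $z$ uniform on a maximum clique containing vertex $1$. Move the mass of vertex $1$ continuously to vertex $0$. Throughout the move, $z^\top\widetilde\Gamma z=1-1/\omega$. The sum $\sum_xz_xv_x$ starts positive and ends at most $((k-1)M-T)/(\omega L)<0$, so it vanishes somewhere. As $T^4/L^4=O(\kappa k^{-3})$, (11) becomes
$$\phi(2T)\Lambda=1+\kappa\left(1-\frac1\omega\right)+O(\kappa k^{-3}).$$
Distinct values of $\omega$ give main terms at least $\kappa k^{-2}$ apart. Both $\varepsilon$ and $m^{-6}$ are $O(\kappa k^{-3})$. By Lemma 1, computing $V$ with error $m^{-6}$ therefore determines $\omega$. □

### 3.5 Proof of Theorem 2(c)

Consider variables over a finite alphabet, with constraints on distinct pairs of variables. For every $\alpha>0$ there is an alphabet for which it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\alpha$ of the constraints can be satisfied (Arora et al. 1998; Raz 1998).

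Take one vertex for each of the $k$ pairs (variable, value). Join two vertices when their variables share a constraint and their values satisfy it. Let $z\ge0$ sum to one over the values of each variable. The form $z^\top\Gamma z$ is affine in each variable's block, so its maximum is twice the largest number of simultaneously satisfiable constraints.

Put $\vartheta=k^{-3}$, $\rho=\vartheta^{2M+2}$, $m=4M$ and $t=8M+1$. Let $H_z$ place mass $\rho\vartheta^{s_i}z_i$ on the jump $3M+s_i$. Let it place mass $\vartheta^w$ on each $w=2M+1-s$ with $\chi(s)=1$, and the remaining mass on $0$. Let $G$ be the member of this family with $z$ uniform in each block. Then $R(H_z\|G)\le\rho(2+\log k)\le\eta$ for large $k$. So the family is the intersection of the ball with a set of linear equations.

Reaching $t$ requires at least two jumps, and three jumps have probability at most $\rho^3$. Hence
$$f(H_z)=3\rho^2\vartheta^{2M+1}\sum_{i,j}z_iz_j\sum_{s\le s_i+s_j}\chi(s)\vartheta^{s_i+s_j-s}+O(\rho^3).$$
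By (3), the inner sum is $\Gamma_{ij}+O(\vartheta)$. Therefore $f(H_z)=3\rho^2\vartheta^{2M+1}(z^\top\Gamma z+O(1/k))$. For small enough $\alpha$, a constant-factor approximation of $V$ distinguishes the two cases. □

## 4 NUMERICAL PROCEDURES

We return to problem (1) without extra constraints. The following procedures use two standard devices: the vertex ordering of a threshold graph (Chvátal and Hammer 1977), and geometric rounding of quantiles.

**Theorem 3** Let $0<\varepsilon\le1$ and $\tau=\min(1,\eta/\ell)$.

(a) For $n=2$, $V$ can be computed with error $\varepsilon$ in time polynomial in the input length, $1/\eta$ and $1/\varepsilon$.

(b) For any $n$, it can be computed with error $\varepsilon$ in time $(m+1)^d$ times such a polynomial, where $d=O(n^2\varepsilon^{-1}\log(2/(\varepsilon\tau)))$.

*Proof.* We may assume $t\le nb$. The feasible law $(1-\tau)G+\tau\delta_b$ then gives $V\ge\tau^n$.

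Compute divergences to within $\varepsilon\eta/(4n)$, and *accept* a law if the computed value is at most $(1+3\varepsilon/(4n))\eta$. Every law with divergence at most $(1+\varepsilon/(2n))\eta$ is accepted. If $H$ is accepted and $\alpha=(1+\varepsilon/n)^{-1}$, then $\alpha H+(1-\alpha)G\in\mathscr P$, so $f(H)\le\alpha^{-n}V\le e^\varepsilon V$. It thus suffices to find an accepted law with $f(H)\ge(1-\varepsilon/2)V$.

(a) Order the support by increasing $|x-t/2|$, with the smaller point first in a tie. For $i\le j$, we have $x_i+x_j\ge t$ exactly when $x_j\ge t/2$. With $y_j=\sum_{i\le j}H(x_i)$, this gives
$$f(H)=\sum_{j:\,x_j\ge t/2}\left(y_j^2-y_{j-1}^2\right).$$
Restrict the weights to multiples of $1/Q$. Dynamic programming over $j$, $y_j$ and the partial objective, which is a multiple of $Q^{-2}$, finds the least computed divergence for each value of $f$. Return the best accepted law. Rounding an optimal law to this grid changes $f$ by at most $(m+1)/Q$. It changes the divergence by at most $(m+1)Q^{-1}\log(Q/g_*)$, where $g_*$ is the least positive weight of $G$. Since $V\ge\tau^2$, a polynomial $Q$ suffices.

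(b) Write $\bar H(x)=P_H(X_1\ge x)$. Put $\lambda=1-\varepsilon/(4n)$, and let $d$ be the least integer with $\lambda^d\le\varepsilon\tau^n/(4n)$. For each list $x_1,\dots,x_d$ of support points, minimize $R(H\|G)$ subject to $\bar H(x_j)\ge\lambda^j$ for all $j$. Solve each of these convex programs to within $\varepsilon\eta/(2n)$, and return the best accepted solution.

Let $H^*$ be optimal for (1). Consider the list in which $x_j$ is the largest point with $\bar H^*(x_j)\ge\lambda^j$. Its solution $H$ is accepted, since $H^*$ satisfies the constraints. It also satisfies $\bar H\ge\lambda\bar H^*-\lambda^d$ everywhere. Replacing the $n$ summands one at a time gives
$$f(H)\ge\lambda^nV-n\lambda^d\ge(1-\varepsilon/2)V.\qquad\square$$

Thus, unless P $=$ NP, three is the least number of steps for which Theorem 2(a) holds. For fixed $n$ and $\eta$, constant error is attainable in quasi-polynomial time. Its exponential dependence on a power of $1/\varepsilon$ is unavoidable for $n\ge3$ under the exponential time hypothesis, which rules out computing $\omega$ in time $2^{o(k)}$ (Impagliazzo, Paturi, and Zane 2001). Indeed, Section 3.3 recovers $\omega$ from an error of order $k^{-18}$. We leave open whether constant error is attainable for (1) in polynomial time when $n$ is part of the input.
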